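# Exact failure asymptotics for regulation of DC networks with multiplicative load noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Direct Current (DC) network whose ZIP loads deviate from their nominal values by geometric Brownian motions, under a distributed controller for current sharing and average voltage regulation. The known stability theorem for this system restricts the noise parameters and covers only the sample paths that never leave a certain set. Assuming that each load has positive incremental conductance at the steady state, we prove stochastic stability with an exponential rate for all decay rates $\mu_j>0$ and volatilities $\sigma_j>0$. We then fix a voltage band in which the loads are shifted passive, and an initial state whose noise-free trajectory stays in it. For small nonnegative initial load deviations $x_j$, the probability of voltage collapse has exact order $\sum_jx_j^{\theta_j}$, where $\theta_j=1+2\mu_j/\sigma_j^2$. Under a nondegeneracy condition on the noise, and for all but countably many band widths, we obtain two exact laws. The probability of ever leaving the band is $(1+o(1))\sum_jc_j^\pm|x_j|^{\theta_j}$ as $x\to0$. If the loads also receive weak additive noise, the exit time is asymptotically exponential, with a rate given by the same constants.

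## 1. INTRODUCTION

A DC network feeds its loads from Distributed Generation Units (DGUs) coupled by resistive-inductive lines. Each load is commonly described by an impedance (Z), a current (I) and a power (P) component. The last one draws more current as the voltage drops and can drive the voltage to zero in finite time, an event called voltage collapse.

The DGUs should divide the demand according to their ratings and hold a weighted average of the voltages at its reference. Trip et al. (2019) and Nahata et al. (2020) give distributed controllers that do both for constant loads. Passivity conditions for constant ZIP loads are reviewed by Cucuzzella et al. (2019). For deterministic time-varying disturbances, Ferguson et al. (2021, 2023) prove local input-to-state stability (ISS), and Silani et al. (2022) use output regulation.

### 1.1 Motivation and contributions

Silani et al. (2020) model each load deviation by a geometric Brownian motion and analyze the controller of Trip et al. (2019). Their Theorem 1 asserts stochastic stability and both control goals under the conditions
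$$\mu_I>\tfrac12(\sigma_I^2-1),\qquad \mu_P>\sigma_P^2,\qquad \mu_G>\sigma_G^2,$$
for the trajectories that remain in a set $\Omega_{\rm ZIP}$. It gives no convergence rate and no estimate of the probability of remaining in that set. Local ISS can bound the probability of leaving from above, but cannot determine it.

We keep the network and the controller. We assume that the loads have positive incremental conductance at the steady state. In items (ii)–(iv), the voltage band lies where the loads are shifted passive, and the noise-free trajectory is assumed to stay in it.

(i) We remove the three parameter conditions, enlarge the set, and obtain an exponential rate and an explicit probability bound (Theorem 1).

(ii) For small nonnegative initial deviations, the collapse probability has exact order $\sum_jx_j^{\theta_j}$. No controller can make the probability of violating finite current and voltage ratings of smaller order (Theorem 2).

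(iii) Our main result is the exact asymptotics, for small initial deviations, of the probability of leaving the band (Theorem 3). It needs a nondegeneracy condition on the noise and excludes at most countably many band widths. For slow loads with a stable branch of equilibria, we identify the limit of the constants (Proposition 1).

(iv) Under the conditions of (iii), we add weak additive noise, so that the fluctuations persist, and find the limit law of the exit time (Theorem 4).

Several probabilistic results are close to ours. For nondegenerate diffusions, the probability of escaping from a stable equilibrium is governed by a single exponent, the stability index (Baxendale and Stroock, 1988; Arnold and Khasminskii, 1995). Freidlin and Koralov (2023) find power-law time scales when diffusions that degenerate only on invariant surfaces are perturbed. Here the noise enters only the loads, those nondegeneracy conditions fail, and each load has its own exponent.

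Exact power tails for random recursions go back to Kesten (1973) and Goldie (1991). Our Lemma 1(c) is a continuous-time counterpart of the asymptotic independence proved for diagonal recursions by Mentemeier and Wintenberger (2019) and Damek (2021). In power systems, collapse probabilities have been approximated near a saddle-node bifurcation (Podolsky and Turitsyn, 2012) and by large deviations under random loading (Jin et al., 2026). We know of no earlier version of Theorems 2–4 for DC networks.

### 1.2 Outline

Sections 2 and 3 set up the model and the goals. Section 4 contains the results and their proofs. Section 5 evaluates the formulas on an example, and Section 6 lists what remains open.

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the norm of $L^2(0,\infty)$, $e_j$ for a coordinate vector and $\mathbb 1$ for the all-ones vector. Vector inequalities are componentwise. A bar marks a steady-state value and a tilde the deviation from it, as in $\tilde V=V-\bar V$. The Gamma and Beta functions are $\Gamma$ and $\mathrm B$, and $\mathcal L$ is the Itô generator. Positive constants $c,C$ may change from line to line.

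## 2. DC NETWORK MODEL

We use the model of Silani et al. (2020), on a connected graph with $n$ nodes and incidence matrix $\mathcal A$.

**DGU model:** DGU $i$ applies the voltage $u_i$ to a filter with inductance $L_{gi}$, capacitance $C_{gi}$, current $I_{gi}$ and output voltage $V_i>0$.

**Load model:** Node $i$ absorbs the current $f_i+d_i$, where
$$f_i(V)=G_i^*V_i+I_i^*+\frac{P_i^*}{V_i},\qquad d_i(V,X)=\hat G_iV_i+\hat I_i+\frac{\hat P_i}{V_i}.\tag{1}$$
The constants $G_i^*,I_i^*,P_i^*$ are positive. The $N=3n$ deviations $\hat G_i,\hat I_i,\hat P_i$ are listed as $X=(X_1,\dots,X_N)$.

**Line model:** Line $k$ has resistance $R_k$, inductance $L_k$ and current $I_k$.

With positive diagonal matrices $L_g,C_g,L,R$, the network obeys
$$\begin{aligned}L_g\dot I_g&=-V+u,\\ C_g\dot V&=I_g+\mathcal AI-f(V)-d(V,X),\\ L\dot I&=-\mathcal A^\top V-RI.\end{aligned}\tag{2}$$

## 3. PROBLEM FORMULATION

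Let $Q$ be a positive diagonal matrix of sharing weights and $V^*$ the vector of voltage references.

**Goal 1 (Current sharing).** $I_g(t)\to\bar I_g$, where $Q\bar I_g$ is a multiple of $\mathbb 1$.

**Goal 2 (Average voltage regulation).** $\mathbb 1^\top Q^{-1}(V(t)-V^*)\to0$.

**Assumption 1 (Steady state).** For $X=0$, system (2) has a steady state $(\bar I_g,\bar V,\bar I)$ with $\bar V>0$ that meets both goals and satisfies $G_i^*\bar V_i^2>P_i^*$ for all $i$.

This inequality is the usual condition for shifted passivity of a constant ZIP load (Cucuzzella et al., 2019, Section 4.1). Define
$$g_i(s)=G_i^*-\frac{P_i^*}{s\bar V_i},\qquad V_i^{\rm c}=\frac{P_i^*}{G_i^*\bar V_i},\qquad v_{\max}=\min_i\Big(1-\frac{V_i^{\rm c}}{\bar V_i}\Big).$$
Then $f_i(V)-f_i(\bar V)=g_i(V_i)\tilde V_i$, and $g_i$ is increasing and positive on $(V_i^{\rm c},\infty)$.

For $y\in\mathbb R^n$ put $\|y\|_*=\max_i|y_i|/\bar V_i$. Throughout, $v\in(0,v_{\max})$, and
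$$T_v=\inf\{t\ge0:\|\tilde V(t)\|_*\ge v\}$$
is the exit time from the band of relative width $v$. The collapse time $T_{\rm c}$ is the end of the maximal interval of existence in $\{V>0\}$. A path with $T_{\rm c}<\infty$ fails both goals.

## 4. STOCHASTIC STABILITY AND FAILURE OF DC NETWORKS

We first describe the loads and derive passivity estimates that hold along each sample path. The closed-loop theorems combine the two.

**Definition 1 (Asymptotic stochastic stability).** An equilibrium is asymptotically stochastically stable if, for every neighborhood, the probability of staying in it and converging to the equilibrium tends to one as the initial state tends to the equilibrium.

### 4.1 ZIP loads

Until Section 4.4 the deviations satisfy
$$dX_j=-\mu_jX_j\,dt+\sigma_jX_j\,dw_j,\qquad X(0)=x.\tag{3}$$
Here $\sigma_j>0$, and $w$ is a Brownian motion with standard components and a constant, possibly singular, correlation matrix $\Sigma$. In Silani et al. (2020), the three components at a node share one Brownian motion. Set
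$$\lambda_j=\mu_j+\frac{\sigma_j^2}2,\qquad\theta_j=\frac{2\lambda_j}{\sigma_j^2},\qquad b_j=\theta_j\sigma_j,\qquad\rho(x)=\sum_j|x_j|^{\theta_j}.\tag{4}$$

We require only $\lambda_j>0$, which is automatic when $\mu_j>0$. This is necessary for stability, since $X_j=x_je^{\sigma_jw_j-\lambda_jt}$ is otherwise almost surely unbounded for every $x_j\ne0$. The process
$$M_j=|X_j|^{\theta_j}=|x_j|^{\theta_j}e^{b_jw_j-b_j^2t/2}$$
is a continuous martingale tending to zero. We write
$$H_r=\inf\{t\ge0:\max_jM_j(t)\ge r\}.$$

The next assumption is needed only for the exact asymptotics.

**Assumption 2 (Distinct noise terms).** For $j\ne k$ the processes $b_jw_j$ and $b_kw_k$ are not identical, that is, $b_j^2+b_k^2-2\Sigma_{jk}b_jb_k>0$.

Under this assumption we fix $q\in(\frac12,1)$ such that
$$\tfrac12q(q-1)(b_j^2+b_k^2)+q^2\Sigma_{jk}b_jb_k<0\qquad(j\ne k).\tag{5}$$
Such a $q$ exists because the left side is negative at $q=\frac12$.

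**Lemma 1 (Large load excursions).**

(a) For $r>M_j(0)$, $\ \mathbb P(\sup_tM_j\ge r)=M_j(0)/r$.

(b) For $a>0$,
$$\mathbb P(\|X_j\|_2^2\ge a)\le\frac{M_j(0)}{\Gamma(1+\theta_j/2)\,(2\sigma_j^2a)^{\theta_j/2}}.$$

(c) Under Assumption 2, for $j\ne k$ and fixed $r>0$,
$$\mathbb P(\sup_tM_j\ge r,\ \sup_tM_k\ge r)=o(\rho(x))\quad\text{as }x\to0.$$

(d) For fixed $r>0$ and $t_0\ge0$, $\ \mathbb P(H_r\le t_0)=O(\rho(x)^2)$.

**Proof.** Part (a) follows from optional stopping, and (d) from Doob's inequality for $M_j^2$.

For (b) we use the identity of Dufresne (1990): for $b>0$, the integral $\int_0^\infty e^{2(w_j(t)-bt)}dt$ has the law of $1/(2Z_b)$, where $Z_b$ is Gamma distributed with shape $b$ and scale one. By Brownian scaling, $\|X_j\|_2^2$ has the law of $x_j^2/(2\sigma_j^2Z_{\theta_j/2})$. Now use $\mathbb P(Z_b\le s)\le s^b/\Gamma(1+b)$.

For (c), Itô's formula and (5) show that $(M_jM_k)^q$ is a supermartingale. Fix $\delta\in(0,r)$ and stop when $\max(M_j,M_k)$ first equals $r$. By (a), this happens with probability at most $\rho/r$. If the smaller of the two is then at least $\delta$, the product has reached $r\delta$. Otherwise the smaller one later reaches $r$ with conditional probability at most $\delta/r$. The probability in (c) is therefore at most
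$$\Big(\frac{\rho^2}{r\delta}\Big)^q+\frac{\rho\,\delta}{r^2}.$$
Divide by $\rho$, let $x\to0$, and then let $\delta\to0$. ∎

### 4.2 Passivity along sample paths

The controller of Trip et al. (2019) is
$$\begin{aligned}\tau_\xi\dot\xi&=-\mathcal L^{com}QI_g,\qquad\tau_\eta\dot\eta=I_g-\eta,\\ u&=-K(I_g-\eta)+Q\mathcal L^{com}\xi+V^*.\end{aligned}\tag{6}$$
The matrices $\tau_\xi,\tau_\eta,K$ are positive diagonal, and $\mathcal L^{com}$ is the Laplacian of a connected undirected communication graph.

The quantity $\mathbb 1^\top\tau_\xi\xi$ is conserved, and adding a multiple of $\mathbb 1$ to $\xi$ affects no other variable. We therefore normalize $\mathbb 1^\top\tau_\xi\xi=0$ and write $z=(I_g,V,I,\xi,\eta)$. Assumption 1 gives an equilibrium $\bar z$ with $\bar\eta=\bar I_g$ and $Q\mathcal L^{com}\bar\xi=\bar V-V^*$. The last equation is solvable by Goal 2. Define
$$S(z)=\tfrac12\big(I_g^\top L_gI_g+V^\top C_gV+I^\top LI+\xi^\top\tau_\xi\xi+\eta^\top K\tau_\eta\eta\big).$$

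In this subsection Assumption 1 holds, and load paths are arbitrary continuous functions.

**Lemma 2 (Energy balance).** Let $z,z'$ solve (2), (6) with load paths $X,X'$, and let $\Delta$ denote the difference of corresponding quantities. Then
$$\tfrac d{dt}S(\Delta z)=-(\Delta I_g-\Delta\eta)^\top K(\Delta I_g-\Delta\eta)-\Delta I^\top R\,\Delta I-\Delta V^\top\Delta(f+d),\tag{7}$$
$$\tfrac d{dt}S(z)\le I_g^\top V^*-V^\top(f+d).\tag{8}$$
Moreover, the Jacobian $F$ of the closed loop at $z=\bar z$, $X=0$ is Hurwitz.

**Proof.** On differentiating $S$, the cross terms between $I_g$ and $V$, between $I$ and $V$, and between $I_g$ and $\xi$ cancel in pairs. This gives (7) and (8).

The linearization satisfies (7) with $\Delta z=\tilde z$ and last term $-\sum_ig_i(\bar V_i)\tilde V_i^2$. If $S$ is constant along one of its solutions, then $\tilde V=0$, $\tilde I=0$ and $\tilde\eta=\tilde I_g$. The voltage equation gives $\tilde I_g=0$. The current equation then gives $\mathcal L^{com}\tilde\xi=0$, so $\tilde\xi=0$ by the normalization. LaSalle's principle shows that $F$ is Hurwitz. ∎

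We denote by $-\alpha<0$ the largest real part of an eigenvalue of $F$. On bounded time intervals, (8) gives $\dot S\le C(1+S)$, so the state stays bounded. Hence $T_{\rm c}<\infty$ does mean that $\min_iV_i\to0$.

Taking $z'=\bar z$ and $X'=0$ in (7) gives
$$\tfrac d{dt}S(\tilde z)\le-\sum_i\big(g_i(V_i)\tilde V_i^2+\tilde V_id_i\big).\tag{9}$$
If $X_j$ belongs to node $i$, let $\phi_j$ equal $(1+v)\bar V_i$, $1$ or $1/((1-v)\bar V_i)$ according as $X_j$ is $\hat G_i$, $\hat I_i$ or $\hat P_i$. Put
$$k_j=\frac{3\phi_j^2}{4g_i((1-v)\bar V_i)}.$$
While $\|\tilde V\|_*\le v$, we have $d_i^2\le3\sum\phi_j^2X_j^2$, summed over the components at node $i$. Young's inequality in (9) then yields both
$$\tfrac d{dt}S(\tilde z)\le\sum_jk_jX_j^2\qquad\text{and}\qquad\tfrac d{dt}S(\tilde z)\le-c|\tilde V|^2+C|X|^2.\tag{10}$$

**Lemma 3 (Convergence).** Let $\lambda>0$, and suppose $|X(t)|=O(e^{-at})$ for all $a<\lambda$. If $T_{\rm c}=\infty$ and $\liminf_tV_i(t)>V_i^{\rm c}$ for all $i$, then $|\tilde z(t)|=O(e^{-at})$ for all $a<\min(\alpha,\lambda)$.

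**Proof.** Constants here may depend on the path. For large $t$ we have $g_i(V_i)\ge c$ and $|d|\le C|X|(1+|\tilde V|)$. Since $X\to0$, (9) gives the second inequality of (10) for large $t$. Thus $\tilde V\in L^2$.

Write $\dot{\tilde z}=F\tilde z+y$. The remainder $y$ enters only the voltage equations, with
$$C_{gi}y_i=-\frac{P_i^*\tilde V_i^2}{V_i\bar V_i^2}-d_i.$$
As $\tilde V_i/V_i$ is bounded, $y\in L^2$, and so $\tilde z\to0$. Consequently $|y|\le C(|\tilde z|^2+|X|)$.

Take $0<a<a'<\min(\alpha,\lambda)$ and a quadratic norm in which $\|e^{Ft}\|\le e^{-a't}$. For large $t$, the upper derivative of $\|\tilde z\|$ is at most $-a\|\tilde z\|+Ce^{-a't}$. Integration proves the claim. ∎

We call $z_0$ **$v$-admissible** if the solution from $z_0$ with $X\equiv0$ has $T_v=\infty$. By (10), this holds whenever
$$S(\tilde z_0)<E_v:=\tfrac12v^2\min_iC_{gi}\bar V_i^2.$$

**Lemma 4 (Small loads).** Let $z_0$ be $v$-admissible and $\delta_1>0$. There are $t_0\ge0$, $\delta_0>0$ and a bounded set $\mathcal K$ with the following property. If $|z(0)-z_0|\le\delta_0$ and $|X|\le\delta_0$ on $[0,t_1]$, then $T_v>t_1$, $z\in\mathcal K$ on $[0,t_1]$, and $|\tilde z(t)|\le\delta_1$ for $t_0\le t\le t_1$. For $z_0=\bar z$ one can take $t_0=0$.

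**Proof.** A quadratic Lyapunov function $W$ for $F$ satisfies $\dot W\le-c|\tilde z|^2+C|\tilde z||X|$ near $\bar z$. Choose a small sublevel set of $W$ inside $\{|\tilde z|\le\delta_1,\ \|\tilde V\|_*<v\}$. It is forward invariant while $|X|$ is small enough.

By Lemma 3, the noise-free solution from $z_0$ lies in the interior of this set at some time $t_0$. On $[0,t_0]$ it stays a positive distance from the boundary of the band. Continuous dependence on $z(0)$ and $X$ over $[0,t_0]$ completes the proof. ∎

The next estimate is uniform in time. This is what allows us to compare exit events over an infinite horizon.

**Lemma 5 (Comparison).** If two solutions satisfy $\|\tilde V\|_*,\|\tilde V'\|_*\le v$ on $[0,t]$, then
$$|\Delta z(t)|^2\le Ce^{C\Theta}\big(|\Delta z(0)|^2+\|\Delta X\|_2^2\big),$$
where $\Theta=|\tilde z(0)|^2+|\tilde z'(0)|^2+\|X\|_2^2+\|X'\|_2^2$. The constant $C$ does not depend on $t$ or on the solutions.

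**Proof.** In the band, $\Delta f_i=(G_i^*-P_i^*/(V_iV_i'))\Delta V_i$, and the coefficient is at least $g_i(\bar V_i)-C(|\tilde V|+|\tilde V'|)$. Also $|\Delta d|\le C|X||\Delta V|+C|\Delta X|$. By (7) and Young's inequality,
$$\begin{aligned}\tfrac d{dt}S(\Delta z)&\le\big(-c+C(|\tilde V|+|\tilde V'|+|X|)\big)|\Delta V|^2+C|\Delta V||\Delta X|\\&\le C\big(|\tilde V|^2+|\tilde V'|^2+|X|^2\big)S(\Delta z)+C|\Delta X|^2.\end{aligned}$$
By (10), $\int_0^t(|\tilde V|^2+|\tilde V'|^2)\le C\Theta$. Apply Gronwall's inequality. ∎

**Lemma 6 (Large loads).** For every bounded set $\mathcal K$ there is $\ell>0$ such that, if $z(0)\in\mathcal K$ and $|X_j|\ge\ell$ on $[1,2]$ for some $j$, the following hold.

(a) If $X\ge0$ on $[0,2]$, then $T_{\rm c}\le2$.

(b) If $X_k\equiv0$ for all $k\ne j$, then $T_v\le2$.

**Proof.** Suppose the conclusion fails. In case (a), $V^\top(f+d)\ge0$, so (8) bounds $z$ on $[0,2]$ independently of $X$. In case (b) the same is true, because $V$ is bounded and the other states solve linear equations driven by $V$.

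Integrating the voltage equation at the node $i$ of $X_j$ gives
$$\Big|\int_1^2(f_i+d_i)\,dt\Big|\le C,\tag{11}$$
with $C$ independent of $\ell$. In case (a),
$$f_i+d_i\ge\hat I_i+2\sqrt{(G_i^*+\hat G_i)(P_i^*+\hat P_i)}\ge c\sqrt\ell$$
on $[1,2]$ for $\ell\ge1$. In case (b), $f_i$ is bounded, while $d_i$ has constant sign and $|d_i|\ge c\ell$. Both contradict (11) for large $\ell$. ∎

### 4.3 Closed-loop analysis

Consider the system (2), (3), (6). Let $p_v(z,x)$ be the probability that $T_v<\infty$ when it starts from $(z,x)$.

**Theorem 1 (Stability for all noise parameters).** Let Assumption 1 hold.

(i) Almost surely on the event $\{T_{\rm c}=\infty,\ \liminf_tV_i(t)>V_i^{\rm c}\ \forall i\}$, which contains $\{T_v=\infty\}$, Goals 1 and 2 are achieved and
$$\limsup_{t\to\infty}\tfrac1t\log|\tilde z(t)|\le-\min(\alpha,\lambda_1,\dots,\lambda_N).$$

(ii) Let $S_0:=S(\tilde z(0))<E\le E_v$. Then $T_v=\infty$ and $S(\tilde z(t))<E$ for all $t$, except on an event of probability at most
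$$\sum_j\frac1{\Gamma(1+\theta_j/2)}\left(\frac{Nk_jx_j^2}{2\sigma_j^2(E-S_0)}\right)^{\theta_j/2}.$$

(iii) The equilibrium $(\bar z,0)$ is asymptotically stochastically stable.

**Proof.** Since $w(t)/t\to0$ almost surely, Lemma 3 gives (i).

While $S(\tilde z)<E$, the voltages are inside the band. If $S(\tilde z)$ reaches $E$, then (10) gives $\sum_jk_j\|X_j\|_2^2\ge E-S_0$. Hence $\|X_j\|_2^2\ge(E-S_0)/(Nk_j)$ for some $j$, and Lemma 1(b) gives (ii).

Part (iii) follows from (i), from (ii) with small $E$, and from Lemma 1(a). ∎

**Remark 1 (Relation to the earlier theorem).** For positive voltages, membership in $\Omega_{\rm ZIP}$ forces $V_i>2V_i^{\rm c}$. Convergence to $\bar z$ within that set thus requires $G_i^*\bar V_i^2\ge2P_i^*$, which implies Assumption 1. Part (i) therefore contains the convergence statement of Silani et al. (2020, Theorem 1). It also covers $\theta_j<2$, where $\mathbb EX_j^2$ grows exponentially and no positive definite quadratic storage function can decrease in mean.

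**Theorem 2 (Order of the failure probability).** Let Assumption 1 hold and let $z(0)=z_0$ be $v$-admissible. There are $c,C>0$ such that the following hold for all sufficiently small $x$.

(i) $\mathbb P(T_{\rm c}<\infty)\le\mathbb P(\text{a goal fails})\le p_v(z_0,x)\le C\rho(x)$.

(ii) If $x\ge0$, then $\mathbb P(T_{\rm c}<\infty)\ge c\rho(x)$.

(iii) Let $x\ge0$ and fix finite ratings $V_{\max},I_{\max}$. Replace (6) by any input, even one that knows the future loads. The constraints $0<V_i\le V_{\max}$ and $|I_{gi}|\le I_{\max}$ hold for all $i$ and all $t\ge0$ with probability at most $1-c'\rho(x)$. The constant $c'>0$ does not depend on $x$ or on the input.

**Proof.** Take $\delta_0$ and $\mathcal K$ from Lemma 4 with $\delta_1=1$. Fix $r$ so small that $\max_jM_j\le r$ implies $|X|\le\delta_0$. Then $T_v=\infty$ on $\{H_r=\infty\}$. For small $x$, Lemma 1(a) gives
$$\frac{\rho(x)}{Nr}\le\mathbb P(H_r<\infty)\le\frac{\rho(x)}r.$$
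Together with Theorem 1(i), this proves (i).

On $\{H_r<\infty\}$ we have $z(H_r)\in\mathcal K$ and $M_j(H_r)=r$ for some $j$. For any fixed $\ell$, the conditional probability that $|X_j|\ge\ell$ throughout $[H_r+1,H_r+2]$ is positive and does not depend on $x$. The signs of the $X_k$ never change, so Lemma 6(a) gives (ii).

Under the constraints in (iii), the stable line equations keep $I$ bounded. Hence (11) holds on every unit interval, with one constant for all inputs. As in Lemma 6(a), this is impossible on the event just constructed when $\ell$ is large. ∎

In particular, for small nonzero $x\ge0$ the trajectory leaves $\Omega_{\rm ZIP}$ with positive probability, whatever the gains. We now sharpen the order of $p_v$ to an exact law. Define
$$\psi_j^\pm(v,r)=\frac{p_v(\bar z,\pm r^{1/\theta_j}e_j)}r,\qquad c_j^\pm(v)=\liminf_{r\to0}\psi_j^\pm(v,r).$$
These quantities involve only one random load. They are nonincreasing in $v$, so the set $\mathcal D$ of points where some $c_j^\pm$ is discontinuous is at most countable.

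**Theorem 3 (Exact failure law).** Let Assumptions 1 and 2 hold. Then $0<c_j^\pm(v)<\infty$. If $v\notin\mathcal D$ and $z_0$ is $v$-admissible, then
$$p_v(z,x)=(1+o(1))\sum_{j:\,x_j\ne0}c_j^{\operatorname{sgn}x_j}(v)\,|x_j|^{\theta_j}\qquad\text{as }(z,x)\to(z_0,0).\tag{12}$$
The constants depend neither on $z_0$ nor on the correlation matrix $\Sigma$.

**Proof.** Finiteness follows from Theorem 2(i). Positivity follows from the proof of Theorem 2(ii), with Lemma 6(b) in place of Lemma 6(a). Below we omit the superscript $\operatorname{sgn}x_j$.

*Step 1: choice of parameters.* Fix $\omega>0$ and $\delta>0$ with $0<v-\delta$ and $v+\delta<v_{\max}$. By Lemma 1(b), there is $a$ such that
$$\mathbb P(\|X_j\|_2^2\ge a)\le\omega M_j(0)\quad\text{for all }j.$$
By Lemma 5 for the band $v+\delta$, there is $\delta_1>0$ with the following property. If
$$|\tilde z(0)|\le\delta_1,\qquad z'(0)=\bar z,\qquad\|X'\|_2^2\le a,\qquad\|\Delta X\|_2\le\delta_1,$$
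then $\|\Delta V\|_*<\delta$ as long as both solutions lie in the closed band $v+\delta$. For such a pair,
$$T'_{v+\delta}<\infty\ \Longrightarrow\ T_v<\infty\ \Longrightarrow\ T'_{v-\delta}<\infty.\tag{13}$$
Indeed, if either implication failed, both solutions would lie in that closed band up to the exit time in its premise, and would differ by more than $\delta$ at that time.

Take $t_0,\delta_0$ from Lemma 4 for this $\delta_1$. By Lemma 1(b), every sufficiently small $r<1$ has the following two properties:

- $\max_kM_k\le r$ implies $|X|\le\delta_0$;
- for each $j$, if $M_k(0)\le r^2$ for all $k\ne j$, then $\mathbb P\big(\sum_{k\ne j}\|X_k\|_2^2>\delta_1^2\big)\le\omega r$.

Fix such an $r$, write $H=H_r$, and let $(z,x)\to(z_0,0)$.

*Step 2: only one load becomes large.* Consider the disjoint events
$$\mathcal G_j=\{t_0<H<\infty,\ M_j(H)=r,\ M_k(H)<r^2\text{ for all }k\ne j\}.$$
If $\sup_tM_j\ge r$ and $\mathcal G_j$ fails, then either $H\le t_0$ or two different martingales reach $r^2$. Lemma 1(a), (c) and (d) give
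$$\mathbb P(\mathcal G_j)=\frac{|x_j|^{\theta_j}}r+o(\rho),\qquad\mathbb P\Big(\{H<\infty\}\setminus\bigcup_j\mathcal G_j\Big)=o(\rho).$$
By Lemma 4, $T_v<\infty$ implies $H<T_v$. The same lemma gives $|\tilde z(H)|\le\delta_1$ on $\mathcal G_j$.

*Step 3: comparison with a single load.* On $\mathcal G_j$, restart time at $H$. Compare $z$ with the solution $z'$ that starts from $\bar z$ and is driven by $X'=X_je_j$. By the strong Markov property and Step 1, (13) holds outside an event of conditional probability at most $2\omega r$. Thus, on $\mathcal G_j$,
$$r\psi_j(v+\delta,r)-2\omega r\le\mathbb P(T_v<\infty\mid\mathcal F_H)\le r\psi_j(v-\delta,r)+2\omega r,$$
where $\mathcal F_H$ is the history up to $H$. With Step 2 we obtain
$$\begin{aligned}p_v(z,x)&\le\sum_j\big(\psi_j(v-\delta,r)+2\omega\big)|x_j|^{\theta_j}+o(\rho),\\p_v(z,x)&\ge\sum_j\big(\psi_j(v+\delta,r)-2\omega\big)|x_j|^{\theta_j}-o(\rho).\end{aligned}\tag{14}$$
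So far we have not used $v\notin\mathcal D$.

*Step 4: existence of the limit.* Apply the first line of (14) with $z=z_0=\bar z$ and $x=\pm s^{1/\theta_j}e_j$. For all small $r$ it gives
$$\limsup_{s\to0}\psi_j^\pm(v,s)\le\psi_j^\pm(v-\delta,r)+2\omega.$$
Take the lower limit in $r$ and let $\omega\to0$. For every $v$ and all small $\delta$,
$$\limsup_{s\to0}\psi_j^\pm(v,s)\le c_j^\pm(v-\delta).$$
Hence, for small $\delta$ and then small $r$, the coefficients in (14) lie between $c_j(v+\delta)-3\omega$ and $c_j(v-2\delta)+3\omega$. If $v\notin\mathcal D$, letting $\delta,\omega\to0$ gives
$$p_v(z,x)=\sum_jc_j(v)|x_j|^{\theta_j}+o(\rho).$$
Since the constants are positive, this is (12). ∎

When a load is slow compared with the network, its constant reduces to a static margin.

**Proposition 1 (Slow loads).** Let Assumption 1 hold, and fix $j$ and a sign. Suppose the constant loads $X=\pm se_j$, $0\le s\le m'$, have a continuous branch of equilibria $\bar z(s)$ with $\bar z(0)=\bar z$ and Hurwitz Jacobians. Suppose that, for some $m\in(0,m')$, the deviation $\|\bar V(s)-\bar V\|_*$ is less than $v$ for $s<m$ and greater than $v$ for $s>m$. If $(\mu_j,\sigma_j^2)$ is replaced by $(\nu\mu_j,\nu\sigma_j^2)$, then
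$$c_j^\pm(v)\to m^{-\theta_j}\qquad\text{as }\nu\to0.$$

**Proof.** The scaling leaves $\theta_j$ unchanged. Fix $0<m_1<m<m_2<m'$ and a small $\delta_1>0$. Take $\delta_0$ from Lemma 4 at $\bar z$, and choose $0<s_0<\min(\delta_0,m_1)$ with $|\bar z(s_0)-\bar z|\le\delta_1$. Stop when $|X_j|$ reaches $s_0$. Lemmas 1(a) and 4 show that $c_j^\pm(v)$ lies between the infimum and the supremum of
$$s_0^{-\theta_j}p_v(z,\pm s_0e_j)\qquad\text{over }|z-\bar z(s_0)|\le2\delta_1.$$
For these initial data write $|X_j(t)|=Y(\nu t)$, where the law of $Y$ does not depend on $\nu$.

By compactness, the equilibria $\bar z(s)$ are uniformly locally exponentially stable. So there are $t_*$ and $C$, independent of $s$ and of small $\delta_1$, with the following property. Under the constant load $\pm se_j$, a solution starting within $2\delta_1$ of $\bar z(s)$ stays within $C\delta_1$ of it, and is within $\delta_1$ at time $t_*$.

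Almost every path $Y$ tends to zero and is therefore uniformly continuous. Apply continuous dependence on successive intervals of length $t_*$. For all small $\nu$, depending on the path but not on $z$, this gives
$$|z(t)-\bar z(Y(\nu t))|\le(C+1)\delta_1$$
until $Y$ reaches $m'$. If $\delta_1$ is small enough, then $T_v=\infty$ when $\sup Y<m_1$, and $T_v<\infty$ when $\sup Y\ge m_2$.

By Lemma 1(a), all limit points of $c_j^\pm(v)$ lie in $[m_2^{-\theta_j},m_1^{-\theta_j}]$. Let $m_1,m_2\to m$. ∎

### 4.4 Persistent load fluctuations

The deviations in (3) die out. To describe demand that keeps fluctuating, replace (3) by
$$dX_j=-\mu_jX_j\,dt+\sigma_jX_j\,dw_j+\epsilon_j\,d\beta_j,\tag{15}$$
where $\epsilon_j>0$ and $\beta$ is a standard Brownian motion in $\mathbb R^N$, independent of $w$. We keep the notation $M_j=|X_j|^{\theta_j}$ and $H_r$. The symbols $p_v$ and $c_j^\pm$ still refer to $\epsilon=0$. Put
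$$\kappa_j=\frac{\lambda_j}{\mathrm B(\frac12,\frac{\theta_j}2)}\Big(\frac{\epsilon_j}{\sigma_j}\Big)^{\theta_j},\qquad\Lambda=\sum_j\kappa_j\big(c_j^+(v)+c_j^-(v)\big).$$

**Theorem 4 (Time to failure).** Let Assumptions 1 and 2 hold, let $v\notin\mathcal D$, and let $z_0$ be $v$-admissible. Start (2), (6), (15) from $(z,x)$. For every $t>0$,
$$\mathbb P(\Lambda T_v>t)\to e^{-t}\qquad\text{as }(\epsilon,z,x)\to(0,z_0,0).$$

**Proof.** Let $\kappa=\sum_j\kappa_j$. By passing to subsequences, it suffices to treat a sequence $\epsilon^{(l)}\to0$ along which $\kappa_j/\kappa\to\pi_j$. Put $\hat c(v)=\sum_j\pi_j(c_j^+(v)+c_j^-(v))$.

Fix $s>0$. For an initial state $y=(z,x)$ let $\varphi_l(y)=\mathbb Ee^{-s\kappa T_v}$. We use half-relaxed limits, as in Barles and Perthame (1988):
$$\varphi^*(y)=\limsup_{l\to\infty,\ y'\to y}\varphi_l(y'),\qquad\varphi_*(y)=\liminf_{l\to\infty,\ y'\to y}\varphi_l(y').$$
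They are upper and lower semicontinuous, respectively. Let $A^*$ and $A_*$ be their values at $(\bar z,0)$.

*Step 1: reduction to the equilibrium.* We claim that, for $y$ with voltages inside the band and small $\delta>0$,
$$p_{v+\delta}(y)+(1-p_v(y))A_*\le\varphi_*(y)\le\varphi^*(y)\le p_v(y)+(1-p_v(y))A^*.\tag{16}$$
With $Y_j=\sigma_jw_j-\lambda_jt$, the solution of (15) is $X_j=e^{Y_j}(x_j+\epsilon_j\int_0^te^{-Y_j}d\beta_j)$. Let $y^0(t)$ be the solution from $y$ with $\epsilon=0$, and let $T^0_v$ be its exit time. As $l\to\infty$ and $y'\to y$, the solutions converge almost surely to $y^0$, uniformly on compact subintervals of its interval of existence.

The Markov property at a fixed time $t$ and Fatou's lemma give
$$\varphi^*(y)\le\mathbb P(T_v^0\le t)+\mathbb E[\varphi^*(y^0(t));\,T_v^0>t],$$
$$\varphi_*(y)\ge\mathbb P(T_{v+\delta}^0\le t)+\mathbb E[\varphi_*(y^0(t));\,T_v^0>t].$$
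By Theorem 1(i), $y^0(t)\to(\bar z,0)$ on $\{T_v^0=\infty\}$. Letting $t\to\infty$ and using semicontinuity proves (16).

*Step 2: only one load becomes large.* Fix a small $\delta_1>0$ and take $\delta_0$ from Lemma 4 at $\bar z$. Fix $r$ so small that $\max_jM_j\le r$ implies $|X|\le\delta_0$, and write $H=H_r$. Start from states $y_l\to(\bar z,0)$. Put
$$a_j=\frac{\epsilon_j}{\sigma_j},\qquad U_j=(a_j^2+X_j^2)^{q\theta_j/2},\qquad\chi_j=\frac{X_j^2}{a_j^2+X_j^2}.$$
Itô's formula gives $\mathcal LU_j=\Psi_jU_j$, where
$$\Psi_j=q\lambda_j(1-\chi_j)+\tfrac12q(q-1)b_j^2\chi_j.$$
For $j\ne k$ it gives
$$\mathcal L(U_jU_k)=\big(\Psi_j+\Psi_k+q^2\Sigma_{jk}b_jb_k\chi_j\chi_k\big)U_jU_k.$$

Both coefficients are bounded. By $q<1$ and (5), they are at most $-c$ when the $\chi$'s involved exceed some fixed $\chi_0<1$. If instead $\chi_j\le\chi_0$, then $U_j\le C\kappa^q$. Therefore
$$\mathcal LU_j\le-cU_j+C\kappa^q,\qquad\mathcal L(U_jU_k)\le C\kappa^q(U_j+U_k).$$
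The first inequality gives
$$\mathbb EU_j(t)\le U_j(0)e^{-ct}+C\kappa^q.\tag{17}$$
Since $M_j^q\le U_j$, the second inequality and (17) give
$$\mathbb E\big[e^{-s\kappa H}(M_jM_k)^q(H)\big]\le o(1)+C\kappa^{2q-1}/s\to0.\tag{18}$$

Consider the measures
$$\mathfrak m_l(\cdot)=\mathbb E\big[e^{-s\kappa H};\ H<\infty,\ (z(H),X(H))\in\cdot\,\big].$$
By Lemma 4, for large $l$ they are carried by the compact set $\{|\tilde z|\le\delta_1,\ \max_jM_j=r\}$. By (18), every weak limit point $\mathfrak m$ is carried by the $2N$ sets on which $X=\pm r^{1/\theta_j}e_j$. Call their masses $m_j^\pm$, and let $m$ be the total mass.

*Step 3: computation of the masses.* Let $\Phi_j$ be the distribution function with density $(1+t^2)^{-(\theta_j+1)/2}/\mathrm B(\frac12,\frac{\theta_j}2)$, and set
$$h_j(\zeta)=\theta_j\int_0^\zeta(a_j^2+t^2)^{(\theta_j-1)/2}\,\Phi_j(t/a_j)\,dt.$$
On functions of $X_j=\zeta$, the generator is
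$$\mathcal Lh=\tfrac12\sigma_j^2(a_j^2+\zeta^2)^{(\theta_j+1)/2}\Big((a_j^2+\zeta^2)^{-(\theta_j-1)/2}h'\Big)'.$$
Hence $\mathcal L[h_j(\pm X_j)]=\kappa_j$. By dominated convergence, $h_j(\zeta)\to\max(\zeta,0)^{\theta_j}$ uniformly on bounded sets. Dynkin's formula gives
$$\begin{aligned}\mathbb E\big[e^{-s\kappa H}h_j(\pm X_j(H))\big]={}&h_j(\pm X_j(0))+\frac{\kappa_j}{s\kappa}\big(1-\mathbb Ee^{-s\kappa H}\big)\\&-s\kappa\,\mathbb E\int_0^He^{-s\kappa t}h_j(\pm X_j)\,dt.\end{aligned}$$
Before $H$ we have $|h_j(\pm X_j)|\le o(1)+r^{1-q}U_j$, so the last term tends to zero by (17). In the limit, $rm_j^\pm=\pi_j(1-m)/s$. Summing over $j$ and the sign gives $m=2/(2+sr)$, and hence
$$m_j^\pm=\frac{\pi_j}{2+sr}.\tag{19}$$

*Step 4: conclusion.* No exit occurs before $H$, so the strong Markov property gives $\varphi_l(y_l)=\int\varphi_l\,d\mathfrak m_l$. Choose a subsequence and states $y_l$ such that $\varphi_l(y_l)\to A^*$ and $\mathfrak m_l\to\mathfrak m$ weakly. Skorokhod's representation and Fatou's lemma give $A^*\le\int\varphi^*d\mathfrak m$.

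By Theorem 3 at $z_0=\bar z$, on the set of mass $m_j^\pm$ we have $p_v=r(c_j^\pm(v)+o(1))$. Here $o(1)$ refers to $\delta_1,r\to0$. Inserting (16) and (19) yields
$$(2+sr)A^*\le2A^*+r(1-A^*)\big(\hat c(v)+o(1)\big).$$
Thus $A^*\le\hat c(v)/(\hat c(v)+s)$. For $v+\delta\notin\mathcal D$, the same argument with lower limits gives
$$(2+sr)A_*\ge2A_*+r\big(\hat c(v+\delta)-\hat c(v)A_*+o(1)\big).$$
Let $\delta_1,r\to0$ and then $\delta\to0$. Since $v\notin\mathcal D$, we obtain
$$A_*=A^*=\frac{\hat c(v)}{\hat c(v)+s}.$$

Finally, $p_v(z_0,0)=0$, so by (16) both half-relaxed limits take this value at $(z_0,0)$. It is the Laplace transform of the exponential law with rate $\hat c(v)$. Since $\Lambda/\kappa\to\hat c(v)$, the theorem follows. ∎

## 5. NUMERICAL ILLUSTRATION

We evaluate the formulas for the noise parameters of the four-node example in Silani et al. (2020). No simulation is involved.

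| Component | $\mu$ | $\sigma$ | $\lambda$ | $\theta$ | $b$ |
|---|---|---|---|---|---|
| I | 2.5 | 1 | 3 | 6 | 6 |
| P | 2 | 0.7 | 2.245 | 9.16 | 6.41 |
| Z | 1.3 | 0.2 | 1.32 | 66 | 13.2 |

For $G_i^*=0.045$ S and $\bar V_i=380$ V, Assumption 1 allows $P_i^*<6498$ W. Convergence within $\Omega_{\rm ZIP}$ requires $P_i^*\le3249$ W. If $P_i^*\le200$ W, then $v_{\max}>0.96$, so the restriction $v<v_{\max}$ admits every practical voltage tolerance.

The three values of $b$ differ, so Assumption 2 holds when different nodes have independent Brownian motions. If all initial deviations are nonzero and scaled by a common small factor, the current components dominate (12). Halving that factor asymptotically divides the exit probability by $2^6=64$.

With additive noise $\epsilon_j=\epsilon$ for all $j$, we use $\mathrm B(\frac12,3)=\frac{16}{15}$ to obtain
$$\Lambda\sim\frac{45}{16}\,\epsilon^6\sum_{j\text{ of type I}}\big(c_j^+(v)+c_j^-(v)\big).$$
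The typical time to a voltage violation thus grows only polynomially as the additive noise decreases.

## 6. CONCLUSIONS

When the loads have positive incremental conductance at the steady state, the controlled network is asymptotically stochastically stable for every choice of noise parameters under which the load deviations decay. Failure nevertheless has positive probability for small nonzero deviations $x\ge0$, with order fixed by the exponents $1+2\mu_j/\sigma_j^2$. Under Assumption 2, a rare exit from the voltage band is caused by a single load component. For $v\notin\mathcal D$, this gives exact asymptotics for the exit probability and, under weak persistent noise, for the exit time.

Three questions remain open. We do not know whether $\mathcal D$ is empty. For collapse itself we have the exact order but no limiting constant. Purely additive noise, with $\sigma_j=0$, is outside the scope of Theorem 4.

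## REFERENCES

Arnold, L. and Khasminskii, R.Z. (1995). Stability index for nonlinear stochastic differential equations. *Proc. Sympos. Pure Math.*, 57.

Barles, G. and Perthame, B. (1988). Exit time problems in optimal control and vanishing viscosity method. *SIAM J. Control Optim.*, 26.

Baxendale, P.H. and Stroock, D.W. (1988). Large deviations and stochastic flows of diffeomorphisms. *Probab. Theory Related Fields*, 80.

Cucuzzella, M., Kosaraju, K.C. and Scherpen, J.M.A. (2019). Voltage control of DC networks: robustness for unknown ZIP-loads. arXiv:1907.09973.

Damek, E. (2021). Stochastic recurrence equation with diagonal matrices. arXiv:2106.11243.

Dufresne, D. (1990). The distribution of a perpetuity, with applications to risk theory and pension funding. *Scand. Actuar. J.*, 39–79.

Ferguson, J., Cucuzzella, M. and Scherpen, J.M.A. (2021). Exponential stability and local ISS for DC networks. *IEEE Control Syst. Lett.*, 5.

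Ferguson, J., Cucuzzella, M. and Scherpen, J.M.A. (2023). Increasing the region of attraction in DC microgrids. *Automatica*, 151.

Freidlin, M. and Koralov, L. (2023). Perturbations of parabolic equations and diffusion processes with degeneration: boundary problems, metastability, and homogenization. *Ann. Probab.*, 51.

Goldie, C.M. (1991). Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.*, 1.

Jin, T., Subramanyam, A. and Maldonado, D.A. (2026). Computing rare probabilities of voltage collapse. arXiv:2604.03807.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.*, 131.

Mentemeier, S. and Wintenberger, O. (2019). Asymptotic independence ex machina: extreme value theory for the diagonal BEKK-ARCH(1) model. arXiv:1907.10379.

Nahata, P., Turan, M.S. and Ferrari-Trecate, G. (2020). Consensus-based current sharing and voltage balancing in DC microgrids with exponential loads. arXiv:2007.10134.

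Podolsky, D. and Turitsyn, K. (2012). Random load fluctuations and collapse probability of a power system operating near codimension 1 saddle-node bifurcation. arXiv:1212.1224.

Silani, A., Cucuzzella, M., Scherpen, J.M.A. and Yazdanpanah, M.J. (2020). Passivity properties for regulation of DC networks with stochastic load demand. arXiv:2010.12791.

Silani, A., Cucuzzella, M., Scherpen, J.M.A. and Yazdanpanah, M.J. (2022). Robust output regulation for voltage control in DC networks with time-varying loads. *Automatica*, 135.

Trip, S., Cucuzzella, M., Cheng, X. and Scherpen, J.M.A. (2019). Distributed averaging control for voltage regulation and current sharing in DC microgrids. *IEEE Control Syst. Lett.*, 3.
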